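# Local Finite-Time Stabilization Against Arbitrary Linear Modes Without Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Existing conditions under which a finite-time stable mode compensates for unstable modes restrict both how long and how often it is interrupted. We ask when the total duration of the interruptions is all that matters. Call a mode *interruptible* if, for every finite family of other linear modes, the origin is locally finite-time stable, uniformly over all switching signals that spend a sufficiently small total time in those modes. We first characterize interruptible modes by a pair of Lyapunov-type functions. We then consider a smooth control-affine mode with $n$ states, $m<n$ independent inputs and linearization $(A,B)$. We prove that a continuous static feedback can make it interruptible if and only if $\operatorname{rank}[B,AB]=n$ and $m\ge2$. Thus a point mass can be stopped in this way in the plane or in space, but not on a line. When the two conditions hold, a settling-time bound $\gamma(|x|)$ satisfying a mild regularity assumption is attainable if and only if $\int_0^1\gamma(r)\,dr/r=\infty$. In particular, the Hölder settling times of homogeneous designs are excluded. As a case study, we show that for a chain of two or more integrators, one suitable linear mode defeats every continuous static feedback.

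**Index Terms**—Finite-time stability; switched systems; dwell time; converse Lyapunov theorems.

## I. Introduction

Many control systems have one mode in which the controller works as intended, and other modes, possibly unstable, caused by faults or by the loss of a shared resource. The total time lost to these modes is often easier to bound than the number of interruptions. It is therefore useful to know when stability follows from the total time alone.

### A. Stability of switched systems with unstable modes

Exponential stability with unstable modes is commonly obtained from an average dwell time and a bound on the ratio of activation times [2], [3]. If there is a single Hurwitz mode and the ratio may be taken large, no dwell time is needed. Indeed, a quadratic Lyapunov function of that mode grows at a bounded exponential rate along any other linear mode.

This argument deteriorates as the gain increases. Chitour and Sigalotti [4] show that fast on-off switching can exploit the overshoot of high-gain linear feedback and limit the attainable decay rate. Finite-time feedback has unbounded gain at the origin, so one should expect a related difficulty.

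### B. Related work on FTS

Bhat and Bernstein characterize finite-time stability (FTS) through the inequality $\dot V\le-cV^\beta$ [5] and obtain it by homogeneous feedback [6]. Switched and hybrid versions use a common homogeneity [7] or a common Lyapunov function [8].

Garg and Panagou [1] allow unstable modes. They bound the cumulative increments of multiple Lyapunov functions and require one FTS mode to be active for a cumulative time $\gamma(|x_0|)$. They apply this to a switched linear system with one controllable mode. They also impose a minimum dwell time on the FTS mode, which they motivate by the exclusion of Zeno behavior.

Later results keep similar restrictions. The conditions for FTS under denial of service in [9] bound the frequency of attacks as well as their duration. The design in [10] allows arbitrary switching when all modes are controllable and share a dilation and a Lyapunov function, and it uses a dwell time otherwise. Exact stabilizability conditions are available for discrete-time switched linear systems [11], [12], where arbitrarily short interruptions do not occur. We know of no earlier result that determines which continuous-time plants admit a finite-time feedback for which the dwell time in [1] is unnecessary.

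### C. Contributions

We answer this question locally, for feedbacks that must tolerate arbitrary linear modes, uniformly over switching signals whose total interruption time is small.

**Lyapunov characterization**: Theorem 1 gives necessary and sufficient conditions for a continuous vector field to be interruptible. The conditions involve only that vector field. The result is a finite-time counterpart of Vrkoč's theory of integral stability [13], with perturbations measured relative to $|x|$.

**Classification of plants**: For smooth control-affine modes with $m<n$ independent inputs, Theorem 2(a) shows that a suitable continuous static feedback exists exactly when $\operatorname{rank}[B,AB]=n$ and $m\ge2$. Up to coordinates and feedback, the double integrator is the only such plant that passes the rank test and still fails.

**Sharp settling-time threshold**: For the plants that pass both tests, Theorem 2(b) shows that a regular settling-time bound is attainable exactly when it fails the Dini condition. The feedback we construct does not depend on the other modes.

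The construction borrows control Lyapunov functions [14], the use of oscillation to circumvent obstructions to continuous feedback [15], and implicitly defined time scales [16], [17]. Here the phase of the oscillation is the logarithm of a norm of the state, so the feedback remains time-invariant.

### D. Organization

Section II gives the Lyapunov characterization and three obstructions. Section III proves the main result and applies it to switched linear systems. Section IV contains examples, and Section V concludes. The two lemmas are proved in the appendices.

## II. FTS Without Dwell Time

### A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, $E_{ij}=e_ie_j^T$ and $D_R=\{x:0<|x|\le R\}$. Consider

$$\dot x=f_{\sigma(t)}(x),\qquad x\in\mathbb R^n, \tag{1}$$

with finitely many modes $f_i$, each continuous near the origin and with $f_i(0)=0$. Switching signals are piecewise constant and right-continuous, with finitely many switches in bounded time. Thus Zeno behavior is excluded throughout. Solutions need not be unique, and stability properties refer to all maximal solutions.

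One mode $F$ is distinguished. Let $T_F(t)$ be the time spent in mode $F$ during $[0,t]$, and call $T_O(t)=t-T_F(t)$ the *outage*. Let $\Pi_\mu$ be the set of signals with $T_O(t)\le\mu$ for all $t$.

**Definition 1.** The origin is *Lyapunov stable (LS) over $\Pi_\mu$* if for every $R>0$ there is $r>0$ such that $\sigma\in\Pi_\mu$ and $|x(0)|\le r$ imply $|x(t)|<R$ for all $t\ge0$. It is *FTS over $\Pi_\mu$* if, in addition, there are $r_0,T>0$ such that $\sigma\in\Pi_\mu$ and $|x(0)|\le r_0$ imply $x(t)=0$ for all $t\ge T$.

**Definition 2.** The mode $F$ is *interruptible* if, whenever the other modes form a finite family of linear vector fields, the origin is FTS over $\Pi_\mu$ for some $\mu>0$.

A class-$\mathcal K$ function $\gamma$ is a *settling-time bound* for $F$ if every solution of $\dot x=f_F(x)$ with small $|x(0)|$ vanishes for $t\ge\gamma(|x(0)|)$.

**Lemma 1.** *Suppose the origin is FTS over $\Pi_\varepsilon$ for some $\varepsilon>0$. Then it is LS over $\Pi_\mu$ for every $\mu>0$. Moreover, there is $C>0$ such that, for each sufficiently small $R$, some bounded function $W:D_R\to\mathbb R_+$ satisfies $\inf W=0$, $W\ge1$ on $\{|x|=R\}$, and*

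$$W(x(t))\le W(x(0))-t+CT_O(t) \tag{2}$$

*for every solution with $x([0,t])\subset D_R$.*

The proof is in Appendix A. We will refer to the following consequence of (2) as *confinement*. If $\sigma\in\Pi_\mu$ and $W(x(0))+C\mu<1$, then the solution never meets the sphere $|x|=R$, reaches the origin before time $1$, and stays there.

### B. Lyapunov characterization

**Theorem 1.** *The mode $F$ is interruptible if and only if there are a constant $C$ and locally Lipschitz functions $U:D\to\mathbb R$ and $W:D\to\mathbb R_+$, on some set $D=\{0<|x|<R\}$, such that:*

*(i) $|\nabla U(x)|\le C/|x|$ and $|\nabla W(x)|\le C/|x|$ almost everywhere;*

*(ii) $U(x)\to-\infty$ as $x\to0$, and $\dot U\le0$ along solutions of mode $F$;*

*(iii) $W$ is bounded, and $\dot W\le-1$ along solutions of mode $F$.*

*In that case, let the other modes be any continuous fields with $|f_i(x)|\le L|x|$, and let $\mu>0$ be arbitrary. Then the origin is FTS over $\Pi_\mu$. For all sufficiently small $x(0)\ne0$ and all $\sigma\in\Pi_\mu$,*

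$$T_F(t)\ge W(x(0))+CL\,T_O(t)\quad\Longrightarrow\quad x(t)=0. \tag{3}$$

*Proof.* Assume (i)–(iii). In the other modes, $U$ and $W$ grow at rate at most $CL$. If a solution with $\sigma\in\Pi_\mu$ crosses an annulus $r\le|x|\le R'<R$ outward, then

$$\min_{|x|=R'}U\le\max_{|x|=r}U+CL\mu .$$

By (ii), this is impossible for small $r$. Hence the origin is LS over $\Pi_\mu$, and in particular no solution leaves it.

By (iii), $W>0$ on $D$. As long as the solution is in $D$, we have

$$0<W(x(t))\le W(x(0))-T_F(t)+CL\,T_O(t).$$

This proves (3), and FTS follows with $T=\sup W+(1+CL)\mu$.

Conversely, let $F$ be interruptible, and take the matrices $\pm E_{ij}$ as the other modes. Take $R$ and $W$ from Lemma 1. Let $-U(x)$ be the infimum of the outage over all solutions that lead from $x$ to the sphere $|x|=R$. It is finite because a suitable mode $E_{jj}$ reaches the sphere. Concatenating solutions gives

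$$U(x(t))\le U(x(0))+T_O(t). \tag{4}$$

Stability over every $\Pi_\mu$ gives $U(x)\to-\infty$ as $x\to0$. Thus (ii) and (iii) hold.

For (i), let $x'$ be close to $x$, and choose $j$ with $|x_j|\ge|x|/\sqrt n$. Use $\pm E_{ij}$ to change $x_i$ into $x_i'$ for each $i\ne j$. Then use $\pm E_{jj}$ to change $x_j$ into $x_j'$. The path stays in the box spanned by $x$ and $x'$, and its duration is

$$\sum_{i\ne j}\frac{|x_i'-x_i|}{|x_j|}+\Big|\ln\frac{x_j'}{x_j}\Big|\le\frac{2n|x'-x|}{|x|}.$$

Applying (2) and (4), and exchanging $x$ with $x'$, proves (i). ∎

**Remark 1.** Conditions (i)–(iii), and hence interruptibility, are invariant under local $C^1$ changes of coordinates that fix the origin. They also accommodate state jumps. A jump near the origin with $|x^+-x|\le\epsilon|x|$ and $\epsilon\le1/2$ changes $U$ and $W$ by at most $2C\epsilon$, so it can be counted as a short outage.

### C. Three obstructions

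The first two obstructions use the following elementary fact. From any $x$, and for any $0<\theta\le1/2$, one of the modes $\pm E_{1j}$ leads in time $\theta$ to a point $x'$ with

$$|x_1'|\ge\theta|x|/\sqrt n,\qquad |x'|\le e^{1/2}|x|. \tag{5}$$

To see this, choose $j$ with $|x_j|\ge|x|/\sqrt n$ and the sign that increases $|x_1|$.

**Proposition 1.** *Suppose that $|e_1^Tf_F(x)|\le L|x|$ near the origin, that the modes include all $\pm E_{1j}$, and that $F$ has a settling-time bound with $\int_0^1\gamma(r)\,dr/r<\infty$. Then the origin is not LS over $\Pi_\mu$ for any $\mu>0$.*

*Proof.* We may take $L>0$. Let $|x|=r$ be small, and apply (5) with $\theta=3\sqrt nL\gamma(2r)$. We obtain $|x'|<2r$ and $|x_1'|\ge3Lr\gamma(2r)$.

Mode $F$ now brings the first coordinate to zero within time $\gamma(2r)$. It cannot do so at speed at most $2Lr$, so the solution reaches norm $2r$.

By repetition, a solution starting at norm $2^{-j}R$ reaches norm $R$ with outage at most

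$$3\sqrt nL\sum_{i\ge0}\gamma(2^{-i}R)\le\frac{3\sqrt nL}{\ln2}\int_0^{2R}\frac{\gamma(r)}r\,dr .$$

For small $R$, this is less than $\mu$, independently of $j$. ∎

**Proposition 2.** *Suppose that, for some row vector $\ell$,*

$$e_1^Tf_F(x)=\ell x+o(|x|),\qquad |\ell f_F(x)|\le L|x|$$

*near the origin, and that the modes include all $\pm E_{1j}$. Then the origin is not FTS over $\Pi_\mu$ for any $\mu>0$.*

*Proof.* Suppose otherwise. Take $C$ from Lemma 1, and put $\epsilon=e^{-C}/(4\sqrt n)$. Choose $R$ so small that the $o(|x|)$ term is at most $\epsilon|x|$ on $D_R$, and take the corresponding $W$. With $\Omega=\{W<1\}$ and $\kappa>0$, define

$$M=\sup_\Omega|x|e^{-\kappa W(x)},\qquad M_1=\sup_\Omega|x_1|e^{-\kappa W(x)} .$$

Then $0<M<\infty$. A solution of mode $F$ from $x\in\Omega$ stays in $\Omega$ until it vanishes. By (2), it satisfies $|x(t)|\le Me^{\kappa W(x)}e^{-\kappa t}$. Integrating the derivative of $\ell x(t)$ backward from infinity, and then that of $x_1(t)$, gives

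$$M_1\le(L\kappa^{-2}+\epsilon\kappa^{-1})M. \tag{6}$$

Choose $x\in\Omega$ with $|x|e^{-\kappa W(x)}\ge M/2$. Comparison with a fixed point where $W<1/4$ shows that $W(x)\le1/2$ for large $\kappa$. Apply (5) with $\theta=1/\kappa$. For large $\kappa$, confinement and (2) give $x'\in\Omega$ and $W(x')\le W(x)+C/\kappa$. Therefore

$$M_1\ge\frac{e^{-C}M}{2\sqrt n\,\kappa}=\frac{2\epsilon M}{\kappa}.$$

This contradicts (6) once $\kappa>L/\epsilon$. ∎

The third obstruction is planar. Its proof uses the Kneser–Hukuhara theorem [18], [19]: for a bounded continuous vector field, the solutions on $[0,1]$ with a given initial value form a nonempty, compact and connected subset of $C([0,1];\mathbb R^n)$.

**Proposition 3.** *Let $x=(y,v)\in\mathbb R^2$ and $f_F(x)=(v,k(y,v))$, with $k$ continuous. Suppose that one other mode is $\dot x=Gx$ with $G_{12}>0$. Then the origin is not FTS over $\Pi_\mu$ for any $\mu>0$.*

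*Proof.* Suppose otherwise, and fix $C,R,W$ from Lemma 1. For small $a>0$, define

$$w(a)=\inf\{W(x):x\in D_R,\ |y|\ge a\},\qquad \Delta(a)=w(a)-w(a/2)+a .$$

The function $w$ is nondecreasing. Since $\inf W=0$ and nonzero solutions of $F$ leave the line $y=0$ immediately, $w(a)\to0$ as $a\to0$. Hence $\Delta(a)\to0$ as well. Confinement therefore applies to all solutions used below when $a$ is small.

*Step 1: Fast points and kicks.* Call a point *$(a,\theta)$-fast* if $|y|<a$, $yv<0$ and $|v|\ge a/(2\theta)$. We record two facts.

(A) Let $C_1=12/G_{12}$, and let $\theta$ be small. Run mode $G$ from an $(a,\theta)$-fast point. Then $v$ and $\dot y$ have the sign of $v(0)$ throughout $[0,C_1\theta]$, and $y\operatorname{sign}v\ge2a$ at the end.

Indeed, $x(t)=v(0)(e_2+O(\theta))$ on this interval, uniformly in $a$. Thus $\dot y/v(0)\ge G_{12}/2$, and $y$ moves by at least $3a$. We call any initial part of this motion a *kick*.

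(B) Suppose a solution of $F$ starts with $|y|=a$ and $W\le w(a/2)+\theta<1$. Then it passes through an $(a,\theta)$-fast point before $y$ changes sign.

Indeed, by (2), the first time $t_1$ with $|y|=a/2$ is at most $\theta$. Apply the mean value theorem between $t_1$ and the last earlier time with $|y|=a$.

*Step 2: A bound at both turning points.* Put $C_2=1+CC_1$. We claim that, for small $a$,

$$W(\pm a,0)\le w(a/2)+C_2^2\Delta(a). \tag{7}$$

Write $\Delta=\Delta(a)$. Start a solution of $F$ at a point with $|y|\ge a$ and $W\le w(a)+a=w(a/2)+\Delta$. Apply (B) from the last time at which $|y|=a$. This gives a solution $z_0$ of $F$ that starts at an $(a,\Delta)$-fast point $H$ and has $|y|<a$ at all times. Also $W(H)\le w(a/2)+\Delta$. Replacing $x$ by $-x$ if necessary, assume $v<0$ at $H$.

Let $\mathcal S_1$ be the set of solutions from $H$ that consist of a kick with duration in $[0,C_1\Delta]$, followed by mode $F$. They vanish before time $1$, and we view them as elements of $C([0,1];\mathbb R^2)$.

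This set is connected. By confinement, we may cut off $f_F$ outside the ball of radius $R$. The pairs consisting of a kick duration and a subsequent solution of $F$ form a compact set, by the Arzelà–Ascoli theorem. This set projects onto an interval, with connected fibers by the Kneser–Hukuhara theorem. It is therefore connected, and $\mathcal S_1$ is a continuous image of it.

The continuous functional $\min_t y(t)$ exceeds $-a$ on $z_0$ and is at most $-2a$ for the longest kick. Hence it equals $-a$ on some $z_1\in\mathcal S_1$. By (A), $y$ decreases strictly until slightly after the kick. The minimum is therefore attained in mode $F$, where $v=\dot y=0$. Thus $z_1$ visits $(-a,0)$, and (2) gives

$$W(-a,0)\le w(a/2)+C_2\Delta .$$

By (B), $z_1$ later visits an $(a,C_2\Delta)$-fast point $H'$ with $v>0$. Let $\mathcal S_2$ be the set of solutions that follow $z_1$ to $H'$, make a kick with duration in $[0,C_1C_2\Delta]$, and then use $F$. This set is connected and contains $z_1$, so $\mathcal S_1\cup\mathcal S_2$ is connected.

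The functional $\max_t y(t)$ is less than $a$ on $z_0$ and at least $2a$ on some member of $\mathcal S_2$. Hence it equals $a$ on some member of the union. Since $y$ is strictly monotone near each kick, that member visits $(a,0)$. Its outage is at most $C_1(1+C_2)\Delta$, and $1+CC_1(1+C_2)=C_2^2$. This proves (7).

*Step 3: Escape with bounded outage.* Fix a sufficiently small $a_*>0$, and start at $(\pm a,0)$ with $a\le a_*$. By (7) and (B), mode $F$ reaches an $(a,C_2^2\Delta(a))$-fast point. Make a full kick, of duration $C_1C_2^2\Delta(a)$, and resume mode $F$. The solution is moving away from $y=0$ and must return to the origin. It therefore passes through a point $(\mp a',0)$ with $a'\ge2a$.

Repeat this until the amplitude exceeds $a_*$. For the successive amplitudes $a_j\le a_*$, the intervals $(a_j/2,a_j)$ are disjoint, so

$$\sum_j\Delta(a_j)\le w(a_*)+2a_* .$$

Thus arbitrarily small initial states reach $|y|>a_*$ with uniformly bounded outage. This contradicts the first assertion of Lemma 1. ∎

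## III. Finite-Time Stabilizing Feedback

### A. Main result

Let mode $F$ be obtained by closing the loop in

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{8}$$

**Assumption 1.** The maps $f$ and $g$ are smooth, $f(0)=0$, and $B=g(0)$ has rank $m$, where $1\le m<n$.

Write $A=Df(0)$. A *feedback* is a continuous map $u=k(x)$, defined near the origin, with $k(0)=0$. Call $\gamma\in\mathcal K$ *regular* if it is $C^1$ for small $r>0$ and $r\gamma'(r)/\gamma(r)$ has a limit in $[0,\infty]$ as $r\to0$. This includes the usual bounds formed from powers and iterated logarithms.

The next lemma contains the basic construction. It is proved in Appendix B.

**Lemma 2.** *Let $1\le p\le m$, $m\ge2$, $P=[I_p\ \ 0]\in\mathbb R^{p\times m}$ and $x=(y,v)\in\mathbb R^p\times\mathbb R^m$. There are constants $\lambda,C_0>0$, a locally Lipschitz map $k_0:D_1\to\mathbb R^m$ and a $C^1$ function $W_0:D_1\to\mathbb R$ such that $f_0(x)=(Pv-\lambda y,\ k_0(x))$ satisfies*

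$$\begin{aligned}
|W_0|+|x||\nabla W_0|&\le C_0, & \nabla W_0\cdot f_0&\le-1,\\
x\cdot f_0&\le C_0|x|^2, & |k_0|&\le C_0|x|^{1/2}.
\end{aligned} \tag{9}$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Some feedback makes (8) interruptible if and only if*

$$\operatorname{rank}[B,AB]=n\quad\text{and}\quad m\ge2. \tag{10}$$

*(b) Suppose (10) holds, and let $\gamma$ be regular. Some feedback makes (8) interruptible with settling-time bound $\gamma$ if and only if*

$$\int_0^1\frac{\gamma(r)}r\,dr=\infty. \tag{11}$$

*Necessity does not require regularity. When (11) holds, the feedback can be chosen locally Lipschitz away from the origin, and there is a constant $C$ with the following property. For any other modes with $|f_i(x)|\le L|x|$ and any $\mu>0$,*

$$T_F(t)\ge\gamma(|x(0)|)+CL\,T_O(t)\quad\Longrightarrow\quad x(t)=0 \tag{12}$$

*for all $\sigma\in\Pi_\mu$ and all $x(0)$ in a neighborhood of the origin that depends on those modes and on $\mu$.*

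*Proof.* *Necessity.* Since $m<n$, we can choose orthonormal coordinates with $e_1^TB=0$. For any feedback,

$$e_1^Tf_F(x)=e_1^TAx+O(|x|^2+|x||k(x)|)=e_1^TAx+o(|x|).$$

Proposition 1 shows that (11) is necessary.

If $\operatorname{rank}[B,AB]<n$, we can also arrange that $e_1^TAB=0$. Then $\ell=e_1^TA$ satisfies $\ell f_F(x)=O(|x|)$, and Proposition 2 applies.

If the rank is $n$ and $m=1$, then $n=2$. By the flow-box theorem, there is a smooth function $y$ with $y(0)=0$, $dy(0)\ne0$ and $dy\,g\equiv0$. Put $v=dy\,f$. Since $dy(0)B=0$ and $dv(0)B=dy(0)AB\ne0$, the pair $(y,v)$ is a local coordinate system. In these coordinates $\dot y=v$. Proposition 3 and Remark 1 exclude interruptibility.

*Sufficiency.* It is enough to prove (b), since $\gamma(r)=1/\ln(1+1/r)$ is regular and satisfies (11).

*Step 1: Normal form.* Put $p=n-m$, and choose linear coordinates $(y,v)\in\mathbb R^p\times\mathbb R^m$ in which the range of $B$ is $\{y=0\}$. The linear part of $\dot y$ is $A_{11}y+A_{12}v$. By (10), $A_{12}$ is onto, so $p\le m$ and we may assume $A_{12}=P$. Replacing $v$ by $v+P^TA_{11}y$ gives

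$$\dot y=Pv+O(|x|^2+|x||u|),\qquad \dot v=\tilde f(x)+\tilde g(x)u, \tag{13}$$

with $\tilde g(0)$ invertible. We can therefore assign to $\dot v$ any continuous function that vanishes at the origin. For every such choice, $\dot y=Pv+o(|x|)$.

*Step 2: A slowly varying time scale.* Take the objects of Lemma 2, and set $U_0(X)=\ln|X|+C_0W_0(X)$. By (9),

$$\nabla U_0\cdot f_0\le0,\qquad |\nabla U_0|=O(1/|X|),\qquad U_0=\ln|X|+O(1).$$

For $0<\tau\le1$, define the linear maps

$$\Theta_\tau(y,v)=(y/\tau,\ v+\lambda P^Ty/\tau),\qquad J(Y,V)=(Y,\ \lambda P^TY).$$

The matrices $\tau\Theta_\tau$ and $\Theta_\tau^{-1}$ are uniformly bounded, and $\tau\partial_\tau\Theta_\tau=-J\Theta_\tau$. Put

$$C_3=C_0(1+\|J\|),\qquad \tau(s)=\frac{\gamma(e^{2s})}{4C_3},\qquad \zeta(s)=\frac{\tau'(s)}{\tau(s)}\ge0 .$$

If $r\gamma'(r)/\gamma(r)$ had a nonzero limit, then $\gamma$ would be bounded by a positive power of $r$ near zero, contrary to (11). Hence $\zeta(s)\to0$ and $\ln\tau(s)=o(|s|)$ as $s\to-\infty$.

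Let $x\ne0$ be small. Uniformly for $s\in[2\ln|x|,\frac12\ln|x|]$, we have $\Theta_{\tau(s)}x\in D_1$ and

$$U_0(\Theta_{\tau(s)}x)=(1+o(1))\ln|x| .$$

The function $s\mapsto s-U_0(\Theta_{\tau(s)}x)$ thus changes sign on this interval. Its derivative is $1+O(\zeta(s))$ and lies in $[1/2,2]$. It has a unique zero $S(x)$, which is $C^1$ in $x$ and satisfies $S(x)=(1+o(1))\ln|x|$. From now on, $\tau$ and $\zeta$ are evaluated at $S(x)$, and $X=\Theta_\tau x$.

*Step 3: The feedback.* Use (13) to assign

$$\dot v=\frac{k_0(X)-\lambda P^TPv}{\tau}. \tag{14}$$

The right side is locally Lipschitz for $x\neq0$. It tends to zero at the origin, because $\tau=|x|^{o(1)}$ and $|k_0(X)|\le|x|^{1/2+o(1)}$.

Let $\bar f$ have first component $Pv$ and second component (14). Then $f_F=\bar f+o(|x|)$, and direct substitution gives

$$\tau\Theta_\tau\bar f(x)=f_0(X). \tag{15}$$

*Step 4: Verification.* Define

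$$U(x)=-\int_{S(x)}^0\tau(s)\,ds,\qquad W(x)=\tau\,(W_0(X)+C_3).$$

By (11), $U(x)\to-\infty$ as $x\to0$. Differentiating $S=U_0(X)$ in an arbitrary direction $\dot x$ gives

$$\dot U=\frac{\nabla U_0(X)\cdot\tau\Theta_\tau\dot x}{1+\zeta\,\nabla U_0(X)\cdot JX},$$

$$\dot W=\nabla W_0(X)\cdot\tau\Theta_\tau\dot x+\zeta\,\big[W_0(X)+C_3-\nabla W_0(X)\cdot JX\big]\,\dot U .$$

The denominator lies in $[1/2,2]$, and the bracket is bounded and nonnegative. Since $|x|=O(|X|)$, both $\nabla U$ and $\nabla W$ are $O(1/|x|)$.

For $\dot x=\bar f$, (15) gives $\dot U\le0$ and $\dot W\le-1$. For $\dot x=f_F$, we therefore have $\dot U\le o(1)$ and $\dot W\le-1+o(1)$. Hence the pair $(U+W,\,2W)$ satisfies the conditions of Theorem 1 near the origin.

Finally, $0\le2W\le\gamma(e^{2S})$ and $e^{2S}=|x|^{2+o(1)}$. Thus $2W\le\gamma(|x|)$ near the origin, also when $|x|$ is measured in the original coordinates. Now (3) gives (12). Taking $T_O=0$ shows that $\gamma$ is a settling-time bound. ∎

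### B. Discussion of the main result

**Why a second input helps**: An interruption can push $y$ across zero while $|v|$ is much larger than $|y|$. With one input, $v$ must pass through zero to reverse direction, and the controller then has to build up speed again. With two inputs, $v$ can turn while it shrinks. The feedback of Lemma 2 pulls $v$ toward a spiral. It brakes while the direction of the spiral is unfavorable, and lets $y$ drift toward zero while it is favorable.

**Comparison with earlier results**: Estimate (12) has the cumulative-time form used in [1]. It needs no dwell time and no separate hypothesis on the increments of Lyapunov functions. The price is a slowly vanishing settling time. If $\dot V\le-cV^\beta$ with $0<\beta<1$, then the settling time is at most $V^{1-\beta}/(c(1-\beta))$. Hence, under Assumption 1, no interruptible closed loop has a Hölder continuous Lyapunov function of this kind.

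**Full actuation**: The restriction $m<n$ is essential. If $m=n$, feedback can produce $\dot x=-x/|x|^\alpha$ with $0<\alpha<1$. This mode is interruptible, with $U=\ln|x|$ and $W=|x|^\alpha/\alpha$.

**Dynamic feedback**: Appending $l\ge1$ controller states $\dot z=u'$ increases $n$, $m$ and $\operatorname{rank}[B,AB]$ by $l$. Apply Theorem 2 in the extended state space. The rank condition and the threshold (11) remain, while the condition $m\ge2$ becomes automatic. So one controller state is necessary and sufficient for the double integrator. In contrast, memory does not help in the exponential stabilization of discrete-time switched linear systems [12].

### C. Switched linear systems with one controllable mode

In the case study of [1], the controllable mode is a chain of integrators. For this plant, one fixed additional mode is enough to defeat all static feedbacks.

**Corollary 1.** *Let $n\ge2$, and let mode $F$ be $\dot x_j=x_{j+1}$ for $j<n$ and $\dot x_n=k(x)$, with any feedback $k$. If another mode is $\dot x=Gx$ with $G_{1n}>0$, then the origin is not FTS over $\Pi_\mu$ for any $\mu>0$.*

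*Proof.* The case $n=2$ is Proposition 3. For $n\ge3$, argue by contradiction with the notation of Proposition 2. Integration along mode $F$ gives $M_1\le M/\kappa^2$, and $|x_j|e^{-\kappa W(x)}\le M/\kappa$ on $\Omega$ for $j<n$. The point $x$ chosen in that proof therefore satisfies $|x_1|\le2|x|/\kappa^2$ and $|x_j|\le2|x|/\kappa$ for $j<n$.

Now take $x'=e^{G/\kappa}x$. Then

$$x_1'=G_{1n}x_n/\kappa+O(|x|/\kappa^2).$$

As before, $x'\in\Omega$ and $W(x')\le W(x)+C/\kappa$ for large $\kappa$. Hence $M_1\ge G_{1n}e^{-C}M/(4\kappa)$, which contradicts $M_1\le M/\kappa^2$. ∎

The matrix $G$ may be skew-symmetric or Hurwitz, so the failure is not caused by instability of the other mode.

## IV. Examples

### A. Example 1: A homogeneous design interrupted by a rotation

The second example of [1] applies the homogeneous feedback of [6] to a double integrator:

$$k(y,v)=-20\operatorname{sign}(y)|y|^{9/11}-10\operatorname{sign}(v)|v|^{9/10}.$$

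One of its other modes is the rotation $\dot y=v$, $\dot v=-y$, for which $G_{12}=1$.

By homogeneity, the settling time from $(\pm a,0)$ is at most $\theta(a)=c\,a^{1/11}$ for some constant $c$. The solution therefore passes through an $(a,\theta(a))$-fast point. By fact (A), a rotation lasting $12\theta(a)$ makes the next turning point at least twice as far from the origin, provided $a$ is small.

Summing a geometric series, arbitrarily small initial states reach a given small amplitude $a_*$ with total outage $O(a_*^{1/11})$. So the origin is not even LS over any $\Pi_\mu$, although the interruptions preserve $|x|$. The same solutions occur in the output-feedback loop of [1] when the observer starts at the true state. This does not conflict with [1], whose dwell time excludes these signals. It shows that the dwell time does more than exclude Zeno behavior.

### B. Example 2: A point mass

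Consider $\ddot y=u$ with $y,u\in\mathbb R^p$. The rank condition holds for every $p$, so static feedback can make this mode interruptible exactly when $p\ge2$. In that case the bound $\gamma(r)=(\ln(1+1/r))^{-\alpha}$, with $\alpha>0$, is attainable exactly when $\alpha\le1$.

No such feedback preserves motion along a line through the origin. Otherwise the corresponding phase plane would be invariant, and Proposition 3 would apply to it with the actuator-off mode $u=0$. This excludes axis-by-axis designs, as well as designs that commute with all orthogonal transformations.

## V. Conclusions and Future Work

We determined which smooth control-affine modes with $m<n$ independent inputs can be made interruptible by continuous static feedback, and which regular settling-time bounds are then attainable. Existence depends only on $\operatorname{rank}[B,AB]$ and on the number of inputs. The attainable bounds are those that fail the Dini condition.

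The results are local, and the gains in our construction have not been optimized. The classification also concerns feedbacks that must tolerate all linear modes. A complete classification for a prescribed family of modes remains open. For example, we do not know whether static feedback can make a chain of three or more integrators FTS over $\Pi_\mu$ when the only other mode is $u=0$.

## Appendix A: Proof of Lemma 1

A signal in $\Pi_{j\varepsilon}$ splits into at most $j$ consecutive pieces, each with outage at most $\varepsilon$. Applying stability over $\Pi_\varepsilon$ to each piece proves the first assertion.

Let $r_0,T$ be as in Definition 1, and put $C=2T/\varepsilon$. Take any sufficiently small $R\le r_0$. If $x([0,t])\subset D_R$, then every subinterval of length $T$ has outage greater than $\varepsilon$, since otherwise the solution would vanish at its end. Thus $T_O(t)\ge\varepsilon(t/T-1)$, which gives

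$$t-CT_O(t)\le T-\tfrac C2T_O(t). \tag{16}$$

Define

$$\widetilde W(x)=\sup\big\{t-CT_O(t)+(T+1)\mathbf 1_{\{|x(t)|=R\}}\big\},$$

where the supremum is over all signals, all solutions from $x$, and all $t\ge0$ with $x([0,t])\subset D_R$.

Taking $t=0$ and using (16), we get $0\le\widetilde W\le2T+1$, and $\widetilde W\ge T+1$ on the sphere $|x|=R$. Concatenating solutions shows that $\widetilde W$ satisfies (2).

If $x$ is sufficiently small, the first assertion shows that reaching the sphere requires $\frac C2T_O(t)>T+1$. By (16), $\widetilde W(x)\le T$ for such $x$. Hence $W=\widetilde W-\inf\widetilde W$ has the required properties. ∎

## Appendix B: Proof of Lemma 2

*Step 1: A spiral and an adapted gauge.* Since $m\ge2$, there is a smooth $1$-periodic curve $h_1$ on the unit sphere of $\mathbb R^m$ that visits all the points $\pm e_j$. This is the only place where $m\ge2$ is used.

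Put $c=1/(4\sqrt p)$. For each unit vector $\omega\in\mathbb R^p$, there is a $t$ with $\omega\cdot Ph_1(t)\le-4c$. Choose a smooth $\varphi\ge0$ that is positive exactly on $(-\infty,-3c)$, and define

$$\psi(\omega,t)=2-\frac{2\varphi(\omega\cdot Ph_1(t))}{\int_0^1\varphi(\omega\cdot Ph_1(t'))\,dt'},\qquad \Psi(\omega,t)=\int_0^t\psi(\omega,t')\,dt' .$$

The function $\psi$ is smooth and has mean zero in $t$, so $\Psi$ is smooth and periodic. For $K>0$, let

$$h(s)=h_1(Ks),\qquad N(y,s)=|y|\exp\big(K^{-1}\Psi(y/|y|,Ks)\big),\qquad N(0,s)=0 .$$

As $K\to\infty$, we have $N/|y|\to1$ and $\nabla_yN-y/|y|\to0$, uniformly for $y\ne0$ and $s\in\mathbb R$. Fix $K$ so large that

$$|y|/2\le N\le2|y|,\qquad \big|\nabla_yN-y/|y|\big|\le c .$$

Write $\psi$ for $\psi(y/|y|,Ks)$. For $y\ne0$, we have $\partial_sN=\psi N$, $y\cdot\nabla_yN=N$, $|\nabla_yN|\le2$, and

$$\psi\ne2\quad\Longrightarrow\quad\nabla_yN\cdot Ph(s)\le-2c. \tag{17}$$

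The function $N^2$ is homogeneous of degree two in $y$ and smooth for $y\ne0$. It is therefore $C^1$ everywhere, with a locally Lipschitz gradient.

*Step 2: The candidate function.* For $x\in D_1$, put

$$r=|x|,\qquad s=\ln r,\qquad \delta=r^{1/4},\qquad \eta=|y|/r,\qquad \nu=v/r,$$

$$q=h(s)\cdot\nu,\qquad \nu_\perp=\nu-qh(s),\qquad \rho=N(y,s)/r,\qquad Q=\sqrt{q_+^2\rho^2+\delta^2}.$$

Define

$$Z=Q+\delta-3q .$$

This function is bounded and has a locally Lipschitz gradient on $D_1$. Set

$$\xi=q_+\rho/Q\in[0,1),\qquad \chi=\xi^2(\psi-1)+(1-\xi^2)/4 .$$

At $y=0$ we have $\xi=0$, and terms containing a factor $\xi$ are read as zero.

Regard $Z$ as a function $\Phi(y,s,q)$ of independent variables, with $r=e^s$. Then

$$\Phi_q=\xi\rho-3\in[-3,-1],\qquad \Phi_s=Q\chi+\delta/4,\qquad r\Phi_y=q_+\xi\nabla_yN .$$

Since $h'\cdot h=0$, the chain rule gives

$$r\nabla_yZ=q_+\xi\nabla_yN+\beta y/r,\qquad b:=r\nabla_vZ=\Phi_qh+\beta\nu, \tag{18}$$

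where

$$\beta=\Phi_s+\Phi_q\,(h'\cdot\nu_\perp-q).$$

These quantities are bounded on $D_1$. Fix $C_4\ge1$ that bounds $|\beta|$, $|h'|$ and $|\psi-1|$, and put

$$\epsilon=\frac{c}{28C_4^2},\qquad c_1=\frac{c}{80C_4^3},\qquad \eta_0=\frac1{192C_4^2}.$$

None of these choices depends on $\lambda$.

*Step 3: The drift decreases $Z$ where the input is ineffective.* Let $d=\nabla_yZ\cdot(Pv-\lambda y)$. We claim that, for sufficiently large $\lambda$, we have $d\le-c_1$ at every point where

$$|b|\le\epsilon,\qquad b\cdot\nu\le\epsilon\delta,\qquad|\nu_\perp|\le\epsilon\delta. \tag{19}$$

At such a point, $\Phi_q+\beta q=h\cdot b\ge-1/2$. Hence $\beta q\ge1/2$ and $|\nu|\ge|q|\ge1/(2C_4)$. Using $\eta^2+|\nu|^2=1$, we obtain from (18)

$$b\cdot\nu=\Phi_qq\eta^2+|\nu|^2\big(Q\chi+\delta/4+\Phi_qh'\cdot\nu_\perp\big).$$

Together with (19), this gives

$$Q\chi+\frac{\Phi_qq\eta^2}{|\nu|^2}\le\Big(4C_4^2\epsilon+3C_4\epsilon-\frac14\Big)\delta\le0. \tag{20}$$

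If $q\le0$, then $\chi=1/4$ and the left side of (20) is positive. Therefore $q\ge1/(2C_4)$ and $\beta\ge1/2$. Now (20) gives $Q\chi\le3\eta^2/q$. Since $Q\ge q\rho\ge q\eta/2$, it follows that

$$\chi\le6\eta/q^2\le24C_4^2\eta. \tag{21}$$

By (18), $y\cdot\nabla_yN\ge0$ and $\beta\ge1/2$, we also have

$$d\le q\xi\,\nabla_yN\cdot P\nu+C_4\eta-\lambda\eta^2/2. \tag{22}$$

If $\eta>\eta_0$, then $d\le2+C_4-\lambda\eta_0^2/2$, which is at most $-c_1$ for large $\lambda$.

If $\eta\le\eta_0$, then (21) gives $\chi\le1/8$, that is,

$$\xi^2(5/4-\psi)\ge1/8 .$$

This forces $y\ne0$, $\psi\ne2$ and $\xi\ge\xi^2\ge1/(10C_4)$. By (17) and (19),

$$\nabla_yN\cdot P\nu\le-2cq+2\epsilon\le-cq .$$

The first term of (22) is thus at most $-cq^2\xi\le-2c_1$. The sum of the other two terms is at most $C_4^2/(2\lambda)$, which is at most $c_1$ for large $\lambda$. This proves the claim. Fix such a $\lambda$.

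*Step 4: The feedback.* Define

$$k_0=-\Lambda r\Big[b+\delta^{-2}\big((b\cdot\nu)_+\,\nu+q\nu-|\nu|^2h\big)\Big],\qquad \Lambda=\epsilon^{-2}\Big(c_1+\sup_{D_1}|d|\Big).$$

This map is locally Lipschitz, and $|k_0|=O(r/\delta^2)=O(r^{1/2})$. The vector $q\nu-|\nu|^2h$ is orthogonal to $\nu$, and its inner product with $b$ is $-\Phi_q|\nu_\perp|^2\ge|\nu_\perp|^2$. Hence

$$\nabla Z\cdot f_0\le d-\Lambda\Big[|b|^2+\delta^{-2}\big((b\cdot\nu)_+^2+|\nu_\perp|^2\big)\Big].$$

Where (19) holds, $d\le-c_1$. Elsewhere, the bracket is at least $\epsilon^2$. Thus $\nabla Z\cdot f_0\le-c_1$ throughout $D_1$.

The same orthogonality gives $v\cdot k_0\le\Lambda r^2|b|$, so $x\cdot f_0\le(1+\Lambda|b|)r^2$. Taking $W_0=Z/c_1$ and $C_0$ sufficiently large proves (9). ∎
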